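# The Price of Convexification: Oracle Lower Bounds for Offline Convex CMDPs under Sign Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear programming (LP) methods for offline convex constrained MDPs reach accuracy $\varepsilon$ from $O(\log(|\mathcal W||\mathcal X|)/\zeta^2)$ samples, where $\zeta=(1-\gamma)\varepsilon$. Here $\mathcal W$ is a bounded class containing the optimal importance weight, and $\mathcal X$ contains the sign of the flow residual of each member of $\mathcal W$. To run efficiently, these methods replace $\mathcal W$ by its convex hull. We show that efficiency has an unavoidable cost in a black-box model, where the learner evaluates $\mathcal W$ at chosen states and optimizes arbitrary objectives over $\mathcal X$.

If $\mathcal X$ is complete only for $\mathcal W$, then for every sample size there are instances requiring $\Omega(|\mathcal W|)$ queries. If $\mathcal X$ is complete for all mixtures of $k\ge2$ members of $\mathcal W$, a learner with polynomially many queries needs $\Omega\big((\zeta^{-2}+\zeta^{-3}k^{-1/2})\log|\mathcal X|\big)$ samples, provided $\log|\mathcal X|$ exceeds $k$ by a logarithmic factor. Both bounds hold for $\gamma\ge1/2$, small $\varepsilon$ and polynomially many states. An algorithm using only linear optimization oracles matches the second bound up to logarithms, when the weights are bounded by a constant and $\log(2|\mathcal W|)\le\zeta^2\log|\mathcal X|$.

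## 1 Introduction

Offline safe reinforcement learning (RL) asks for a good policy that respects a safety constraint, using logged data only. Convex constrained Markov decision processes (CMDPs) let both the objective and the constraint be convex functions of the occupancy measure, which covers tasks such as safe imitation.

Zhang et al. [2024] give a primal-dual method for this problem, with error of order $1/((1-\gamma)\sqrt n)$ under partial data coverage. Following Ozdaglar et al. [2023], they search a class $\mathcal W$ of importance weights. They assume that a second class $\mathcal X$ contains the sign of each candidate's violation of the flow equations. Their bound is stated for finite classes, while their iterations need a convex one. They note that a non-convex class can be convexified.

However, the sign of a sum is not determined by the signs of its terms. Convexification preserves realizability, but it need not preserve completeness. We ask how much completeness any efficient learner needs, and at what cost in samples. Call $\mathcal X$ *$k$-complete* if it contains the required sign for every mixture of at most $k$ members of $\mathcal W$. Thus $k=1$ concerns the members themselves and $k=2$ the segments between them. Our results are as follows (see Table 1).

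- **Completeness on $\mathcal W$ alone does not allow efficient learning.** For $k=1$ and any sample size $n$, there are instances requiring $\Omega(|\mathcal W|)$ queries. They have two actions, a linear objective, and a number of states polynomial in $n$ and $|\mathcal W|$.
- **Completeness on sparse mixtures leaves a statistical–computational gap.** For $k\ge2$ and $\log|\mathcal X|=\tilde\Omega(k)$, efficient learners need $\Omega(\log|\mathcal X|/(\zeta^3\sqrt k))$ samples. On the same instances, exhaustive search needs only $O(\log|\mathcal X|/\zeta^2)$.
- **Segments suffice.** For every $k\ge2$ we give an oracle-efficient algorithm with polynomial sample complexity. It matches the lower bound up to logarithms when the weights are bounded by a constant and $\log(2|\mathcal W|)\le\zeta^2\log|\mathcal X|$. In this regime, segments give the rate $\zeta^{-3}$, and the rate $\zeta^{-2}$ returns only when $k$ is about $\zeta^{-2}$.

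**Table 1:** Sample complexity for weights bounded by a constant. Theorem 1 gives the parameter ranges of the lower bounds.

| Result | Completeness | Optimization calls | Samples |
|---|---|---|---|
| Exact LP method [Ozdaglar et al., 2023; Zhang et al., 2024] | $k=1$ | $\lvert\mathcal W\rvert$ | $O(\zeta^{-2}\log(\lvert\mathcal W\rvert\lvert\mathcal X\rvert))$ |
| Theorem 1(a) | $k=1$ | $o(\lvert\mathcal W\rvert)$ | No bound independent of $\lvert\mathcal S\rvert$ |
| Theorem 1(b) | $k\ge2$ | Polynomial | $\Omega((\zeta^{-2}+\zeta^{-3}k^{-1/2})\log\lvert\mathcal X\rvert)$ |
| Theorem 2 | $k\ge2$ | Polynomial | $\tilde O((\zeta^{-2}+\zeta^{-3}k^{-1/2})(\log\lvert\mathcal X\rvert+\zeta^{-2}\log(2\lvert\mathcal W\rvert)))$ |

### 1.1 Related Work

**Offline safe RL:** Zhan et al. [2022] analyze a regularized LP under realizability and single-policy coverage. Ozdaglar et al. [2023] introduce sign completeness and obtain the rate $n^{-1/2}$, and Zhang et al. [2024] carry this to convex CMDPs. Ko et al. [2025] give an oracle-efficient $\tilde O(\varepsilon^{-2})$ algorithm under a different hypothesis, realizability of the action-value functions of all policies. They also list the method of Zhang et al. as oracle-efficient. Theorem 1 shows that convexity of the complete class cannot simply be dropped from that description. The lower bounds of Foster et al. [2022] and Liu et al. [2026] are information-theoretic and concern value function approximation. Our instances are statistically easy, but they borrow the hidden partition of the state space from Foster et al. and random signs on paired states from Paninski [2008].

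**Oracle lower bounds:** Hazan and Koren [2016] show that optimization oracles do not make online learning or zero-sum games efficiently solvable. Block et al. [2022] prove a statistical–computational gap for smoothed online learning. Golowich et al. [2024] and Rohatgi and Foster [2025] study which oracles suffice for online exploration. Closest in form to Theorem 1(b) is the work of Okoroafor [2026], who proves a sample lower bound for multicalibration with polynomially many ERM calls. We know of no earlier oracle lower bound under sign completeness.

**Algorithmic tools:** Our algorithm uses Maurey's sampling argument [Pisier, 1981] and switching subgradient steps [Polyak, 1967]. It also runs online learning on shrinking balls, an idea from active learning of halfspaces [Awasthi et al., 2017; Zhang, Shen and Awasthi, 2020].

## 2 Problem Setup

### 2.1 Convex CMDP problem

Consider finite state and action sets $\mathcal S,\mathcal A$, an unknown transition kernel $P$, a discount factor $\gamma$ and a known initial distribution $\mu_0$. A policy $\pi$ has occupancy measure $d_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr_\pi(s_t=s,a_t=a)$. We write $d(s)=\sum_ad(s,a)$. Let $\pi^*$ solve

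$$\min_\pi f(d_\pi)\quad\text{s.t.}\quad g(d_\pi)\le\tau .$$

A policy is *$\varepsilon$-optimal* if $f(d_\pi)\le f(d_{\pi^*})+\varepsilon$ and $g(d_\pi)\le\tau+\varepsilon$. Throughout, $\zeta=(1-\gamma)\varepsilon$, $\operatorname{sgn}(0)=1$ and $(z)_\pm=\max\{\pm z,0\}$. The letter $C$ denotes universal constants.

**Assumption 1 (Lipschitz condition).** The known functions $f,g:\mathbb R^{\mathcal S\times\mathcal A}\to\mathbb R$ are convex and $1$-Lipschitz in the Euclidean norm.

### 2.2 Offline Reinforcement Learning

We use the sampling model of Ozdaglar et al. [2023]. The dataset consists of $n$ independent triples $(s,a,s')$ with $(s,a)\sim\mu$ and $s'\sim P(\cdot\mid s,a)$. The distribution $\mu$ need not be an occupancy measure. Its conditional law $\pi_\mu(a\mid s)$ is known.

A weight $w\ge0$ defines the policy $\pi_w(a\mid s)\propto w(s,a)\pi_\mu(a\mid s)$, taken to be uniform where the normalizer vanishes. Write $\mu\cdot w$ for the entrywise product. The *flow residual* of $w$ is

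$$\rho_w(s)=\sum_a(\mu\cdot w)(s,a)-\gamma\sum_{\tilde s,a}(\mu\cdot w)(\tilde s,a)P(s\mid\tilde s,a)-(1-\gamma)\mu_0(s).$$

**Assumption 2 (Realizability and boundedness).** $\mathcal W$ is a finite class of functions $\mathcal S\times\mathcal A\to[0,B]$, with $B\ge1$. Some $w^*\in\mathcal W$ satisfies $\mu\cdot w^*=d_{\pi^*}$.

This implies the partial coverage condition $d_{\pi^*}\le B\mu$.

**Assumption 3 ($k$-completeness).** The class $\mathcal X\subseteq\{\pm1\}^{\mathcal S}$ contains, for every convex combination $w$ of at most $k$ members of $\mathcal W$, a function $x$ with $\langle x,\rho_w\rangle=\|\rho_w\|_1$.

For $k=1$ this is the completeness assumption of Zhang et al. [2024], applied to the finite class. The learner knows $B$, $k$ and upper bounds on the class sizes. It accesses the classes as follows.

**Definition 1 ($Q$-query learner).** The learner may be randomized and may use unlimited computation. It adaptively makes at most $Q$ queries of each of two kinds.

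- *Evaluation:* it names a state $s$ and receives $w(s,a)$ for all $w\in\mathcal W$ and $a\in\mathcal A$.
- *Optimization:* it names any total order on $\{\pm1\}^{\mathcal S}$ and receives the top element of $\mathcal X$.

This model is generous. Evaluation queries let the learner solve, for free, any problem over $\mathcal W$ or its convex hull that involves only the queried states. This includes projection in an empirical norm. A single optimization query then maximizes any such objective jointly over $\mathcal W\times\mathcal X$.

Our algorithm needs less. It only calls *linear optimization oracles*, which maximize a weighted sum of function values at sample points over $\mathcal W$ or over $\mathcal X$, with any fixed rule for ties.

## 3 Algorithm Design and Main Results

### 3.1 Algorithm Design

We first put the data in regression form. Given $(s,a,s')$, draw $s^0\sim\mu_0$ and choose $(S,Y_w)$ uniformly from

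$$(s,\ 3w(s,a)),\qquad(s',\ -3\gamma w(s,a)),\qquad(s^0,\ -3(1-\gamma)),$$

making the same choice for every $w$. Let $\nu$ be the law of $S$, and let $y_w(s)=\mathbb E[Y_w\mid S=s]$. Then $Y_w$ is affine in $w$, $|Y_w|\le3B$, and $\rho_w(s)=\nu(s)y_w(s)$.

For $k\ge2$, put $\xi=\zeta/11$ and $\iota=\log(B/(\xi\delta))$. With large constants $C_1,\dots,C_4$ chosen in this order, set

$$K=\Big\lceil\frac{19B^2}{\xi^2}\Big\rceil,\quad \kappa=\min\Big\{\Big\lfloor\frac k2\Big\rfloor,\Big\lceil\frac{B^2}{\xi^2}\Big\rceil\Big\},\quad T=\Big\lceil\frac{C_1B^2\iota}{\kappa\xi^2}\Big\rceil,\quad G=\Big\lceil C_2\Big(1+\frac{B\sqrt\iota}{\xi\sqrt\kappa}\Big)\Big\rceil,$$

$$H=\lceil\log_2G\rceil,\quad J=\lceil C_3\log 2T\rceil,\quad\Lambda_1=\log|\mathcal X|+T\kappa\log|\mathcal W|+\iota,\quad n_1=\Big\lceil\frac{C_4\iota^3B^2G\Lambda_1}{\xi^2}\Big\rceil.$$

Split the data into a batch $\mathcal D$ and $1+HJ$ test batches, each of size $n_1$. Let $\mu_{\mathcal D}$ be the empirical law of $(s,a)$ in $\mathcal D$. Let $\hat R(t,w)$ be the average of $t(S)Y_w$ over $\mathcal D$.

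**Algorithm 1 (Outer loop).** Start from any $w_1\in\mathcal W$. For $r=1,\dots,K$:

1. Compute $t_r=\mathrm{SignTest}(w_r)$.
2. If $\hat R(t_r,w_r)>2\xi$, let $F(w)=\hat R(t_r,w)$. Otherwise, if $g(\mu_{\mathcal D}\cdot w_r)>\tau+2\xi$, let $F(w)=g(\mu_{\mathcal D}\cdot w)$. Otherwise *accept* $w_r$ and let $F(w)=f(\mu_{\mathcal D}\cdot w)$.
3. Take a subgradient step for $F$ in $L_2(\mu_{\mathcal D})$ with step size $\xi/9$, reaching $w'$. Find $w_{r+1}\in\operatorname{conv}\mathcal W$ with $\langle w'-w_{r+1},w-w_{r+1}\rangle_{\mu_{\mathcal D}}\le\xi^2/36$ for all $w\in\mathcal W$.

Return $\pi_{\hat w}$, where $\hat w$ minimizes $f(\mu_{\mathcal D}\cdot w)$ among the accepted iterates.

Step 3 asks for a small duality gap in a projection problem. Frank–Wolfe achieves it with $O(B^2/\xi^2)$ linear optimization calls and returns an explicit mixture [Jaggi, 2013, Theorem 2].

The difficulty lies in Step 1, since $\mathcal X$ need not contain the sign of $\rho_{w_r}$. Suppose two residuals have opposite signs at a state. The point on their segment where the sign changes then reveals their ratio. SignTest uses such ratios to recover many residuals at each state, up to a common positive factor. This determines the sign of their average.

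On $\mathbb R^T$ write $\|v\|=\frac1T\sum_i|v_i|$, and let $V=\{v\in[0,G]^T:\|v\|=1\}$. We use the following standard *online rule*. Let $V'$ be a compact convex set lying within distance $R$ of one of its points, and let $\ell_1,\dots,\ell_J$ be linear gains with $|\ell_j(u)|\le\|u\|$. Follow-the-regularized-leader, with a squared $\ell_q$ regularizer centered at that point and $q=1+1/\log 2T$, deterministically picks $v^{(j)}\in V'$ from the earlier gains so that

$$\frac1J\sum_j\ell_j(u-v^{(j)})\le CR\sqrt{\frac{\log 2T}{J}}\le\frac R{64}\qquad\text{for all }u\in V'\tag{1}$$

[Shalev-Shwartz, 2012, Theorem 2.11]. Finally, $\mathrm{Fit}(w,\omega)$ denotes the maximizer over $x\in\mathcal X$ of $\sum\omega(S)x(S)Y_w$, summed over the current batch.

**Algorithm 2 (SignTest).** The input is a mixture $w$ of members of $\mathcal W$.

1. Draw $T\kappa$ members independently according to the mixture weights. Average them in blocks of $\kappa$ to get $w^1,\dots,w^T$.
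2. On the first test batch, compute $x_i=\mathrm{Fit}(w^i,1)$. At each state $s$, define $I_\pm=\{i:x_i(s)=\pm1\}$, $\operatorname{bal}(v)=\frac1T\sum_ix_i(s)v_i$ and $\bar v_0=(1,\dots,1)$.
3. For phases $p=0,\dots,H-1$, let $R_p=2^{1-p}$. At each state, run $J$ rounds of the online rule on $\{v\in V:\|v-\bar v_p\|\le R_p\}$, and let $\bar v_{p+1}$ be the average play. A round with plays $v=v(s)$ proceeds as follows.
   - For $(i,j)\in I_+\times I_-$, let $\theta_{ij}(s)$ be a multiple of $1/G$ nearest to $v_j/(v_i+v_j)$, with $0/0=0$. Put $\omega_{ij\theta}(s)=(v_i+v_j)\mathbf 1\{\theta_{ij}(s)=\theta\}$. For other pairs put $\omega_{ij\theta}(s)=0$.
   - On the next test batch, compute $x_{ij\theta}=\mathrm{Fit}(\theta w^i+(1-\theta)w^j,\omega_{ij\theta})$ for all $i,j$ and $\theta\in\{0,1/G,\dots,1\}$.
   - At state $s$, let $x_{ij}=x_{ij\theta_{ij}(s)}(s)$ and use the gain $\ell(u)=T^{-2}\sum_{I_+\times I_-}x_{ij}(u_iv_j-u_jv_i)$.
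4. Return $t(s)=\operatorname{sgn}\operatorname{bal}(\bar v_1)$ if $|\operatorname{bal}(\bar v_1)|>1/4$, and $t(s)=\operatorname{sgn}\operatorname{bal}(\bar v_H)$ otherwise.

All calls to SignTest reuse the same test batches. The computation at a state is needed only if that state occurs in a batch.

### 3.2 Theoretical Results

We first record the known benchmark in our notation.

**Proposition 1** (after Ozdaglar et al. [2023] and Zhang et al. [2024]). *Under Assumptions 1–3 with any $k\ge1$, and for $\varepsilon,\delta\in(0,1/2)$, an $\varepsilon$-optimal policy can be found with probability $1-\delta$ from $O(B^2\zeta^{-2}\log(|\mathcal W||\mathcal X|/\delta))$ samples and $|\mathcal W|$ optimization calls.*

**Theorem 1 (Lower bound).** *There are universal constants $c_0,C_0>0$ with the following property. Let $\gamma\in[1/2,1)$ and $0<\varepsilon\le1/8000$, and let $k,n,Q$ be positive integers. Suppose that either*

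*(a) $k=1$, or*

*(b) $k\ge2$ and, for some $\Lambda\ge C_0k\log(knQ/\zeta)$,*

$$n\le c_0\Lambda\Big(\frac1{\zeta^2}+\frac1{\zeta^3\sqrt k}\Big).$$

*Then for every $Q$-query learner with $n$ samples there is an instance satisfying Assumptions 1–3 on which, with probability at least $1/3$, both the objective gap and the constraint violation exceed $\varepsilon$.*

*The instance has two actions, linear $f=g$, $B=7$, $|\mathcal S|=O((n+Q)^2)$ and $|\mathcal W|\le50kQ$. In case (a), $|\mathcal X|\le50Q$. In case (b), $\log|\mathcal X|\le\Lambda$.*

**Theorem 2 (Upper bound).** *Suppose Assumptions 1–3 hold with $k\ge2$, and let $\varepsilon,\delta\in(0,1/2)$. With probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-optimal policy. It makes $\operatorname{poly}(B/\zeta,\log(1/\delta))$ linear optimization calls and uses*

$$n=\tilde O\bigg(\Big(\frac{B^2}{\zeta^2}+\frac{B^3}{\zeta^3\sqrt k}\Big)\Big(\log|\mathcal X|+\frac{B^2}{\zeta^2}\log(2|\mathcal W|)\Big)\bigg)$$

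*samples, where $\tilde O$ hides powers of $\log(B/(\zeta\delta))$.*

**Remark 1 (Tightness).** Suppose $B$ is constant, $\log|\mathcal X|\le\Lambda$ and $\log(2|\mathcal W|)\le\zeta^2\Lambda$. Theorem 2 then gives $\tilde O(\Lambda(\zeta^{-2}+\zeta^{-3}k^{-1/2}))$. The instances of Theorem 1(b) satisfy these conditions once $\Lambda\ge C(k+\zeta^{-2})\log(knQ/\zeta)$. In this range the bounds agree in $\varepsilon$, $\gamma$, $k$ and $\Lambda$, up to logarithms. For fixed $k\ge2$, requiring efficiency raises the sample complexity from $O\big(\Lambda/((1-\gamma)^2\varepsilon^2)\big)$ to $\tilde\Theta\big(\Lambda/((1-\gamma)^3\varepsilon^3)\big)$.

**Remark 2 (Scope).** Theorem 1(b) allows $Q$ to be exponential in $\Lambda/k$. In both cases the learner may know $\mu$, and every policy satisfies $d_\pi\le27\mu$, so full coverage does not help. Raising $\tau$ to $1$ makes Slater's condition hold and leaves the objective gap unchanged. The theorem does not contradict guarantees that assume completeness on an entire convex class.

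## 4 Theoretical Analysis

This section derives both theorems from five lemmas, which are proved in the appendix.

### 4.1 The lower bound

The learner must choose between two arms. On the bad arm a hidden bit slowly turns unsafe. Every candidate weight except $w^*$ has a large but harmless residual, which hides this drift from its sign. The sign for a mixture reveals the drift only where the harmless residuals nearly cancel. That happens on an $O(\zeta\sqrt k)$ fraction of the states.

Set

$$\alpha=2000\zeta,\qquad m=100(n+Q)^2,\qquad N=25kQ,\qquad\varphi=\frac{\gamma}{1+\gamma+\gamma^2}.$$

Then $\alpha\le(1-\gamma)/4\le1/8$ and $\varphi\le1/3$. Let $L=2$ in case (a) and $L=\lceil e^{\Lambda/2}\rceil$ in case (b). The candidates are indexed by $\mathcal I=\{\pm1\}\times[N]$. The first coordinate $b(i)$ of $i\in\mathcal I$ is its *arm*.

**States.** The actions are $\pm1$. There is an initial state $s_0$, and there are absorbing states $s_+$ and $s_-$. The other states are *sources* $(b,j,\beta)$ and *targets* $(b,c,a,\beta)$, where $j\in[2m]$, $c\in[m]$ and $b,a,\beta\in\{\pm1\}$. We call $c$ a *cell* and $\beta$ the *visible bit*.

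**Random parameters.** Draw the following independently and uniformly:

- an index $i^*\in\mathcal I$, with arm $b^*=b(i^*)$;
- a bijection $j\mapsto(c(j),e(j))$ from $[2m]$ to $[m]\times\{\pm1\}$;
- tags $h_i(c)\in[-1,-\frac12]\cup[\frac12,1]$, for all $i$ and $c$;
- masks $\sigma_0:[2m]\to\{\pm1\}$ and $\sigma_1,\dots,\sigma_L:[m]\to\{\pm1\}$.

The *hidden bit* $z$ is $\beta\sigma_0(j)$ at a source and $\beta\sigma_1(c)$ at a target.

**Transitions.**

- Action $b$ at $s_0$ leads to a uniform source on arm $b$.
- From a source $(b,j,\beta)$ with hidden bit $z$, action $a$ leads to $s_z$ with probability $1-\gamma$. Otherwise it leads to a target $(b,c(j),a,\cdot)$. The hidden bit is preserved, except that on arm $-b^*$ a bit $+1$ becomes $-1$ with probability $\alpha$.
- From a target, either action leads to a uniform source with the same arm and hidden bit.

**Data and objective.** The distribution $\mu$ gives mass $1/5$ to each of $s_0$, $s_+$, $s_-$, the sources and the targets. It is uniform within each group and over actions. Let $f(d)=g(d)=d(s_-)/2$ and $\tau=\gamma\varphi/4$.

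**Weights.** Put $\tilde h_i(j)=h_i(c(j))$ for $i\ne i^*$, and $\tilde h_{i^*}(j)=e(j)h_{i^*}(c(j))$. Let $\mathcal W=\{w_i:i\in\mathcal I\}$, where $w_i$ vanishes on arm $-b(i)$ and

$$w_i(s,a)=\begin{cases}10(1-\gamma)\mathbf 1\{a=b(i)\}&s=s_0,\\ 10\varphi\,(1+a\tilde h_i(j))&s=(b(i),j,\beta),\\ 10\gamma^2\varphi&s\text{ is a target on arm }b(i),\\ 5\gamma\varphi/2&s=s_\pm.\end{cases}$$

**Signs.** Take $\theta\in\mathbb R_+^{\mathcal I}$ with at most $k$ nonzero entries, $l\in[L]$ and $b'\in\{\pm1\}$. Let $x_{\theta,l,b'}$ equal $1$ off the targets, and set

$$x_{\theta,l,b'}(b,c,a,\beta)=\operatorname{sgn}\sum_{i:\,b(i)=b}\theta_i\Big[\alpha\mathbf 1\{b=b'\}\beta\sigma_l(c)\big(1+ah_i(c)\big)-ah_i(c)\Big].\tag{2}$$

The class $\mathcal X$ consists of all such functions with $\theta_{i^*}=0$.

**Lemma 1.** *Every realization satisfies Assumptions 1–3 with $w^*=w_{i^*}$, the size bounds of Theorem 1, and $d_\pi\le27\mu$ for all $\pi$. Moreover $f(d_{\pi^*})=\tau$, and $f(d_\pi)>\tau+\varepsilon$ whenever $\pi(-b^*\mid s_0)\ge1/2$.*

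**Lemma 2.** *Under the hypotheses of Theorem 1, the output of any $Q$-query learner satisfies $\hat\pi(-b^*\mid s_0)\ge1/2$ with probability at least $1/3$. The probability includes the draw of the instance.*

By averaging, the bound of Lemma 2 holds for some fixed realization. Together with Lemma 1, this proves Theorem 1. ∎

### 4.2 The upper bound

**Lemma 3** (Ozdaglar et al. [2023]). *For every $w\ge0$, $\|d_{\pi_w}-\mu\cdot w\|_1\le\|\rho_w\|_1/(1-\gamma)$.*

**Lemma 4.** *With probability at least $1-\delta/2$, $\langle t_r,\rho_{w_r}\rangle\ge\frac12\|\rho_{w_r}\|_1-\xi$ for all $r\le K$.*

**Lemma 5.** *With probability at least $1-\delta/2$, for all $r\le K$ and $w\in\operatorname{conv}\mathcal W$,*

$$|\hat R(t_r,w)-\langle t_r,\rho_w\rangle|\le\xi\qquad\text{and}\qquad\|(\mu_{\mathcal D}-\mu)\cdot w\|_2\le\xi.$$

Assume the events of Lemmas 4 and 5. Each function $F$ in Algorithm 1 is convex and $3$-Lipschitz in $L_2(\mu_{\mathcal D})$. If $F(w_r)-F(w^*)>\xi$, Step 3 therefore gives

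$$\|w_{r+1}-w^*\|_{\mu_{\mathcal D}}^2\le\|w_r-w^*\|_{\mu_{\mathcal D}}^2-\frac{2\xi^2}9+\frac{\xi^2}9+\frac{\xi^2}{18}.$$

The initial squared distance is at most $B^2$, and $K>18B^2/\xi^2$. So some iteration has $F(w_r)-F(w^*)\le\xi$. That iterate is accepted, because $\hat R(t_r,w^*)\le\xi$ and $g(\mu_{\mathcal D}\cdot w^*)\le\tau+\xi$. Hence $f(\mu_{\mathcal D}\cdot\hat w)\le f(\mu_{\mathcal D}\cdot w^*)+\xi$.

Every accepted iterate has $\frac12\|\rho_{w_r}\|_1-\xi\le3\xi$, so $\|\rho_{\hat w}\|_1\le8\xi$. Now decompose

$$f(d_{\pi_{\hat w}})-f(d_{\pi^*})=\underbrace{f(d_{\pi_{\hat w}})-f(\mu\cdot\hat w)}_{\rm I}+\underbrace{f(\mu\cdot\hat w)-f(\mu_{\mathcal D}\cdot\hat w)}_{\rm II}+\underbrace{f(\mu_{\mathcal D}\cdot\hat w)-f(\mu\cdot w^*)}_{\rm III}.\tag{3}$$

Lemma 3 gives ${\rm I}\le8\xi/(1-\gamma)$. Lemma 5 gives ${\rm II}\le\xi$ and ${\rm III}\le2\xi$. The sum is at most $11\xi/(1-\gamma)=\varepsilon$. The same bound holds for the violation, since $g(\mu_{\mathcal D}\cdot\hat w)-\tau\le2\xi$.

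The algorithm uses $(2+HJ)n_1$ samples and $O(K(HJT^2G+B^2/\xi^2))$ oracle calls. Substituting the parameters proves Theorem 2. ∎

## 5 Conclusions

Under sign completeness, convexity of the weight class affects how many samples an efficient learner needs. Completeness on the members alone does not permit efficient black-box learning, while completeness on segments does. In the regime of Remark 1, $k$-completeness gives sample complexity $\tilde\Theta((\zeta^{-2}+\zeta^{-3}k^{-1/2})\log|\mathcal X|)$. We do not know whether the term $\zeta^{-2}\log(2|\mathcal W|)$ in Theorem 2 can be reduced to $\log(2|\mathcal W|)$. The lower bounds do not exclude faster algorithms for classes with known structure.

# Appendix

## A Proofs for Theorem 1

### Proof of Lemma 1

**Residuals.** The weights lie in $[0,7]$. On arm $b(i)$, the measure $\mu\cdot w_i$ gives mass $\varphi/(4m)$ to each source and $\gamma^2\varphi/(4m)$ to each target. It gives mass $1-\gamma$ to $s_0$ and $\gamma\varphi/2$ to each of $s_\pm$.

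The residual vanishes at $s_0$ and on arm $-b(i)$. It vanishes at the sources because $\varphi=\gamma(1-\gamma)+\gamma^3\varphi$. It vanishes at $s_\pm$ because $\gamma\varphi/2=\gamma\cdot\gamma\varphi/2+\gamma(1-\gamma)\varphi/2$.

Consider a target $(b(i),c,a,\beta)$ with hidden bit $z$. Its discounted inflow is

$$\frac{\gamma^2\varphi}{4m}\,\big(1+a\bar h_i(c)\big)\big(1-\alpha z\mathbf 1\{b(i)=-b^*\}\big),$$

where $\bar h_i(c)$ is the average of $\tilde h_i$ over the two indices $j$ in cell $c$. This average equals $h_i(c)$ for $i\ne i^*$, and $0$ for $i=i^*$. Hence $\rho_{w_{i^*}}=0$. For $i\ne i^*$, the residual at this target is $\gamma^2\varphi/(4m)$ times the bracket in (2), with $l=1$ and $b'=-b^*$.

Residuals are affine in $w$. So the residual of a mixture $\sum_i\theta_iw_i$ of at most $k$ members has sign $x_{\theta',1,-b^*}$, where $\theta'$ is $\theta$ with entry $i^*$ set to zero. This proves $k$-completeness.

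**Sizes.** Fix a support of size $k$, together with $l$ and $b'$. The functions (2) are then sign patterns of linear forms on $\mathbb R^k$, and Sauer's lemma bounds their number by $(|\mathcal S|+1)^k$. Since $|\mathcal S|=16m+3$, in case (b) we get

$$|\mathcal X|\le2L(2N)^k(16m+4)^k\le e^\Lambda$$

for large $C_0$. If $k=1$, the first term in the bracket has size at most $2\alpha<1/2\le|h_i(c)|$. So (2) depends only on the support of $\theta$, and $|\mathcal X|\le2N$.

**Values.** After the first action, the hidden bit and the exit time do not depend on the policy. Given the arm, the sources have total occupancy $\varphi$. Let $\varphi_+$ be the part with hidden bit $+1$. Then $d(s_-)=\gamma(\varphi-\varphi_+)$.

On arm $b^*$ we have $\varphi_+=\varphi/2$. On arm $-b^*$ we have $\varphi_+=\gamma(1-\gamma)/2+\gamma^3(1-\alpha)\varphi_+$. Therefore

$$f(d_\pi)=\tau+\frac{\Delta}2\,\pi(-b^*\mid s_0),\qquad\Delta=\frac{\gamma\varphi}2\cdot\frac{\gamma^3\alpha}{1-\gamma^3+\gamma^3\alpha}\ge\frac1{14}\cdot\frac{\alpha/8}{4(1-\gamma)}>4\varepsilon.$$

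Since $\rho_{w_{i^*}}=0$, the measure $\mu\cdot w_{i^*}$ is the occupancy of a policy that chooses $b^*$. That policy is feasible and optimal, so Assumption 2 holds. Assumption 1 is immediate.

**Coverage.** Under any policy the cell of each visited source is uniform. So each source and each target has occupancy at most $\varphi/m$, while $\mu(s,a)=1/(80m)$ at these states. At the other three states $\mu(s,a)=1/10$. Hence $d_\pi\le27\mu$. ∎

### Proof of Lemma 2

We modify the experiment four times, ending with one in which the learner's view is independent of $i^*$. The query budget is enforced on all inputs, including those that no longer come from a valid instance.

**Step 1: Separate the data from the masks.** For each sample $r\in[n]$, draw independent uniform $j_r\in[2m]$ and $c_r\in[m]$. A sample contains at most one source, which we give the index $j_r$. If the sample starts at a target, we give that target the cell $c_r$. Let $\mathcal E$ be the event that the $2n$ cells $c(j_r),c_r$ are distinct. Then $\Pr(\mathcal E^c)\le2n^2/m\le1/50$.

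Call the data with their visible bits deleted the *skeleton*. Given the bijection, the skeleton is independent of $i^*$, the tags and the masks. Indeed, a starting source has a uniform hidden bit, so its exit state is uniform on both arms.

We may generate the hidden bits first, independently of the masks, and multiply by mask values to get the visible bits. On $\mathcal E$, each mask value is used at most once. Condition on the skeleton, the pairs $(j_r,c_r)$, and all parameters other than $\sigma_0,\sigma_1$. On $\mathcal E$ the following hold.

1. The visible bits are independent and uniform.
2. Given also the visible bits, the values $\sigma_1(c)$ are independent. If a sample moves from a source to a target $(-b^*,c,a,\beta)$, then $\sigma_1(c)$ has mean $-\alpha\beta$, and we call $c$ *biased*. Otherwise $\sigma_1(c)$ has mean zero.

Define the law $\mathbb P_1$ by drawing independent uniform visible bits in all cases. It draws $\sigma_1$ as in item 2 on $\mathcal E$, and uniformly off $\mathcal E$. The mask $\sigma_0$ occurs in neither class and can be discarded. The law $\mathbb P_1$ is within total variation $1/50$ of the true one.

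**Step 2: Remove the true mask from $\mathcal X$.** Let $\mathcal X_l$ be the part of $\mathcal X$ built from $\sigma_l$, and let $\mathcal X'=\bigcup_{l\ge2}\mathcal X_l$. We show that under $\mathbb P_1$, the runs with $\mathcal X$ and with $\mathcal X'$ differ with probability at most $1/50$. In case (a), $\mathcal X=\mathcal X'$, so consider case (b).

For each arm $b'$ and each set of $k$ indices on that arm, take an $\alpha$-net in $\ell_1$ of the probability vectors on that set. There are at most $2(3N/\alpha)^k$ net points in total. Any $x_{\theta,1,b'}\in\mathcal X\setminus\mathcal X'$ has positive weight on arm $b'$. Assign it to a net point within distance $\alpha$ of the normalized restriction of $\theta$ to that arm. This assignment depends only on $(\theta,b')$.

Fix a net point $\theta^0$. Let $A$ be the event that, at some query of the $\mathcal X'$-run, a function $x_{\theta,1,b'}$ with $\theta_{i^*}=0$ and $(\theta,b')$ assigned to $\theta^0$ ranks strictly above the answer. If none of these events occurs, the two runs coincide, by induction over the queries. We bound $\mathbb P_1(A)$ using three facts.

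*(i) The event $A$ is rare when $\sigma_1$ is unbiased.* Let $\mathbb P_0$ be $\mathbb P_1$ with $\sigma_1$ uniform and independent of everything else. In the $\mathcal X$-run, call $l$ *essential* if some answer lies in $\mathcal X_l$ and in no other $\mathcal X_{l'}$. At most $Q$ indices are essential, and the masks are exchangeable under $\mathbb P_0$. If $1$ is not essential, every answer lies in $\mathcal X'$. The runs then coincide and $A$ fails. Hence $\mathbb P_0(A)\le Q/L$.

*(ii) The event $A$ depends on few values of $\sigma_1$.* Let

$$U=\Big\{c:\Big|\sum_i\theta^0_ih_i(c)\Big|\le3\alpha\Big\}.$$

Take $\theta$ assigned to $\theta^0$, normalized on arm $b'$. For $c\notin U$ we have $|\sum_{i:b(i)=b'}\theta_ih_i(c)|>2\alpha$. The term containing $\sigma_1(c)$ in (2) has size at most $2\alpha$, so it cannot change the sign. Given all other variables, the $\mathcal X'$-run does not depend on $\sigma_1$. So $A$ depends on $\sigma_1$ only through its restriction to $U$.

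*(iii) The set $U$ is small.* Given the signs of the tags, $\sum_i\theta_i^0h_i(c)$ is log-concave with variance $\|\theta^0\|_2^2/48\ge1/(48k)$. A log-concave density on $\mathbb R$ with variance $v$ is at most $v^{-1/2}$ [Lovász and Vempala, 2007, Lemma 5.5]. So each cell lies in $U$ with probability at most

$$q=\min\{1,\,42\alpha\sqrt k\},$$

independently of the other cells, the skeleton and $i^*$.

Let $Z$ be the conditional likelihood ratio of $\sigma_1|_U$ under $\mathbb P_1$ and $\mathbb P_0$, given all other variables. Each biased cell in $U$ contributes a factor $1+\alpha^2$ to its conditional second moment. There are at most $n$ biased cells, so (iii) gives $\mathbb E_0Z^2\le(1+q\alpha^2)^n$. By (i), (ii) and Cauchy–Schwarz,

$$\mathbb P_1(A)=\mathbb E_0[Z\mathbf 1_A]\le\sqrt{Q/L}\;e^{nq\alpha^2/2}.$$

For small $c_0$, the hypothesis on $n$ gives $nq\alpha^2\le\Lambda/4$. Summing over the net, the runs differ with probability at most

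$$2(3N/\alpha)^k\sqrt Q\,e^{-\Lambda/8}\le\frac1{50}$$

for large $C_0$. From now on the learner uses $\mathcal X'$, and $\sigma_1$ plays no role.

**Step 3: Remove $i^*$ from the definition of $\mathcal W$.** Replace $\tilde h_{i^*}(j)=e(j)h_{i^*}(c(j))$ by $h_{i^*}(c(j))$. The tags $h_{i^*}$ are symmetric and occur in neither the data nor $\mathcal X'$. Until two distinct queried indices $j$ share a cell, each newly queried index therefore reveals a fresh tag with the same law in both experiments. So the experiments can be coupled to agree until such a collision.

In the modified experiment, the view depends on the bijection only through the values $c(j)$ at the at most $n+Q$ sampled or queried indices. Expose these values one at a time. After $r$ distinct indices with no collision, a new index collides with probability $r/(2m-r)\le r/m$. The total collision probability is at most $(n+Q)^2/(2m)=1/200$.

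**Step 4: Remove $i^*$ from the definition of $\mathcal X'$.** Drop the restriction $\theta_{i^*}=0$. The data, both classes and the whole run are now independent of $i^*$.

For each answer, fix a representation (2) without reference to $i^*$. These representations use at most $kQ$ indices in total. With probability at least $1-kQ/(2N)=49/50$, the index $i^*$ is not among them. In that case every answer lies in $\mathcal X'$, and the run coincides with that of Step 3.

In the last experiment $b^*$ is uniform and independent of $\hat\pi$. So $\hat\pi(-b^*\mid s_0)\ge1/2$ with probability at least $1/2$. In the true experiment this probability is at least $\frac12-\frac3{50}-\frac1{200}>\frac13$. ∎

## B Proofs for Theorem 2

### Proof of Lemma 3

Let $d$ and $d'$ be the state marginals of $\mu\cdot w$ and $d_{\pi_w}$. Both measures equal their marginal times $\pi_w$, so their distance is $\|d-d'\|_1$. If $P_w$ is the state transition matrix of $\pi_w$, then $\rho_w=(I-\gamma P_w^\top)(d-d')$. Since $P_w^\top$ does not increase $\ell_1$ norms, $\|\rho_w\|_1\ge(1-\gamma)\|d-d'\|_1$. ∎

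### Proof of Lemma 4

Consider one call of SignTest. Write $y_i=y_{w^i}$, $\bar y=\frac1T\sum_iy_i$ and $M=\max_i|y_i|$. At a given state, define the initial error and the error of a round by

$$e_{\rm init}=\frac1T\sum_i(x_iy_i)_-,\qquad e=\frac1{T^2}\sum_{I_+\times I_-}(v_i+v_j)\Big(x_{ij}\big(\theta_{ij}y_i+(1-\theta_{ij})y_j\big)\Big)_-.$$

Let $e_p$ be the average of $e$ over the rounds of phase $p$, and set

$$\Xi=\frac MG+e_{\rm init}+\sum_{p<H}e_p.$$

**Step 1: A deterministic bound at each state.** We claim that

$$t(s)\bar y(s)<0\quad\Longrightarrow\quad|\bar y(s)|\le385\,\Xi(s).\tag{4}$$

Fix $s$. Let $a_i=(x_iy_i)_+$ and $A=\|a\|\le M$. Note that $|y_i-x_ia_i|=(x_iy_i)_-$. If $A\le64\Xi$, then $|\bar y|\le A+e_{\rm init}\le65\Xi$, and (4) holds.

So assume $A>64\Xi$, and put $u=a/A$. Since $A>M/G$, we have $u\in V$. Also,

$$|\bar y-A\operatorname{bal}(u)|\le e_{\rm init}.\tag{5}$$

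For $v\in V$, define $v(I)=\frac1T\sum_{i\in I}v_i$ and

$$\Phi(v)=\frac1{T^2}\sum_{I_+\times I_-}|u_iv_j-u_jv_i|.$$

The function $\Phi$ is convex. Moving both sums inside the absolute value gives

$$\Phi(v)\ge|u(I_+)-v(I_+)|=\tfrac12|\operatorname{bal}(u)-\operatorname{bal}(v)|.\tag{6}$$

Moving only the sum over $j$ gives $\frac1T\sum_{I_+}|u_iv(I_-)-u(I_-)v_i|\le\Phi(v)$. With (6), this yields $u(I_-)\cdot\frac1T\sum_{I_+}|u_i-v_i|\le2\Phi(v)$. The same holds with $I_+$ and $I_-$ exchanged. Hence

$$\min\{u(I_+),u(I_-)\}\ge\tfrac14\quad\Longrightarrow\quad\|u-v\|\le16\Phi(v).\tag{7}$$

Consider a round with play $v$. Its gain satisfies $\ell(v)=0$. Each of its coefficients has size at most $1/T$, so $|\ell(u')|\le\|u'\|$ for all $u'$. For $(i,j)\in I_+\times I_-$, put

$$z_{ij}=a_iv_j-a_jv_i,\qquad z'_{ij}=(v_i+v_j)\big(\theta_{ij}y_i+(1-\theta_{ij})y_j\big).$$

Rounding changes $\theta_{ij}$ by at most $1/(2G)$, so

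$$|z_{ij}-z'_{ij}|\le v_j(x_iy_i)_-+v_i(x_jy_j)_-+(v_i+v_j)M/G.$$

Since $\|v\|=1$, summing gives $T^{-2}\sum|z_{ij}-z'_{ij}|\le e_{\rm init}+M/G$. For $x=\pm1$ we have $xz=|z|-2(xz)_-$ and $(xz)_-\le(xz')_-+|z-z'|$. Therefore

$$A\,\ell(u)\ge A\,\Phi(v)-2\big(e+e_{\rm init}+M/G\big).$$

Average this over phase $p$. The regret bound (1) and the convexity of $\Phi$ give

$$\|u-\bar v_p\|\le R_p\quad\Longrightarrow\quad\Phi(\bar v_{p+1})\le\frac{R_p}{64}+\frac{2\Xi}A.\tag{8}$$

The premise holds for $p=0$. So $\Phi(\bar v_1)\le1/16$, and (6) gives $|\operatorname{bal}(u)-\operatorname{bal}(\bar v_1)|\le1/8$. There are two cases.

*Case $|\operatorname{bal}(\bar v_1)|>1/4$.* Then $t$ has the sign of $\operatorname{bal}(u)$, and (4) follows from (5).

*Case $|\operatorname{bal}(\bar v_1)|\le1/4$.* Then $|\operatorname{bal}(u)|\le3/8$, so (7) applies. By (7) and (8), if $\|u-\bar v_p\|\le R_p$ and $R_p\ge128\Xi/A$, then $\|u-\bar v_{p+1}\|\le R_{p+1}$.

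Let $p$ be the first index with $R_p<128\Xi/A$, or $p=H$ if there is no smaller one. Induction gives $\|u-\bar v_p\|\le R_p$. Each later phase $p'$ moves the center by at most $R_{p'}$, so $\|u-\bar v_H\|\le3R_p$. Since $R_H\le2/G$ and $A\le M$,

$$A\,|\operatorname{bal}(u)-\operatorname{bal}(\bar v_H)|\le3AR_p\le\max\{384\,\Xi,\ 6M/G\}=384\,\Xi.$$

Here $t\operatorname{bal}(\bar v_H)\ge0$, so (5) gives $-t\bar y\le385\Xi$. This proves (4).

**Step 2: The statistical error.** Fix a tuple in $\mathcal W^{T\kappa}$ as the outcome of the draws. Every call of Fit concerns a mixture $w'$ of at most $2\kappa\le k$ members. So $\mathcal X$ contains an exact sign of $y_{w'}$. The weight $\omega\in[0,2G]$ of the call is determined by earlier batches.

Apply Bernstein's inequality to $\omega(S)x(S)Y_{w'}$, with a union bound over $\mathcal X$. Comparing the returned $\hat x$ with the exact sign shows that, with probability $1-\delta'$,

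$$\mathbb E_\nu\big[\omega\,(\hat xy_{w'})_-\big]\le CB\bigg(\sqrt{\frac{\mathbb E_\nu[\omega^2]\log(2|\mathcal X|/\delta')}{n_1}}+\frac{G\log(2|\mathcal X|/\delta')}{n_1}\bigg).\tag{9}$$

Choose $\delta'$ so that (9) holds for all calls and all tuples with probability $1-\delta/4$. Then $\log(2|\mathcal X|/\delta')=O(\Lambda_1)$. Since the bound covers all tuples, it applies to the adaptively chosen inputs of Algorithm 1.

To sum (9) over a round, put $q_\theta=\theta(1-\theta)+1/G$. Then $\sum_\theta q_\theta^{-1}=O(G\log G)$. At every state, $v_i+v_j\le2G$ gives

$$(v_i+v_j)^2q_{\theta_{ij}}\le v_iv_j+\frac{3(v_i+v_j)^2}{2G}\le v_iv_j+3(v_i+v_j).$$

Hence $T^{-2}\sum_{i,j,\theta}q_\theta\,\omega_{ij\theta}^2\le4$. By Cauchy–Schwarz,

$$\frac1{T^2}\sum_{i,j,\theta}\sqrt{\mathbb E_\nu\omega_{ij\theta}^2}\le2\Big(\sum_\theta q_\theta^{-1}\Big)^{1/2}=O\big(\sqrt{G\log G}\big).$$

Adding the initial error and the $H$ phases, we get

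$$\mathbb E_\nu\Xi\le\frac{\mathbb E_\nu M}G+O\bigg(BH\Big(\sqrt{\frac{\Lambda_1G\log G}{n_1}}+\frac{G^2\Lambda_1}{n_1}\Big)\bigg)\le\frac{\mathbb E_\nu M}G+\frac{\xi}{2310}.\tag{10}$$

The last step holds for large $C_4$, because $\log G=O(\iota)$ and $G\xi/B=O(\sqrt\iota)$.

**Step 3: The sampling error.** Condition on the data and on the input $w$. Let

$$Z_1=\mathbb E_\nu|\bar y-y_w|,\qquad Z_2=\mathbb E_\nu\max_i|y_i-y_w|.$$

By Hoeffding's lemma, $y_i(s)-y_w(s)$ is sub-Gaussian over the draws, with variance proxy $9B^2/\kappa$. Jensen's inequality gives $\mathbb Ee^{\lambda Z_2}\le2Te^{9B^2\lambda^2/(2\kappa)}$ for $\lambda>0$. Likewise, $\mathbb Ee^{\lambda Z_1}\le2e^{9B^2\lambda^2/(2T\kappa)}$. So with probability $1-\delta/4$, all $K$ calls satisfy

$$Z_1\le3B\sqrt{\frac{2\log(16K/\delta)}{T\kappa}}\le\frac\xi6,\qquad\frac{Z_2}G\le\frac{3B}G\sqrt{\frac{2\log(16TK/\delta)}\kappa}\le\frac\xi{2310},$$

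for large $C_1$ and $C_2$. We also take $C_2\ge1540$, so that $G\ge1540$.

Since $\mathbb E_\nu M\le\|\rho_w\|_1+Z_2$, (4) and (10) give

$$\begin{aligned}\langle t,\rho_w\rangle&\ge\mathbb E_\nu[t\bar y]-Z_1\ \ge\ \mathbb E_\nu|\bar y|-770\,\mathbb E_\nu\Xi-Z_1\\&\ge\Big(1-\frac{770}G\Big)\|\rho_w\|_1-2Z_1-\frac{770Z_2}G-\frac\xi3\ \ge\ \frac12\|\rho_w\|_1-\xi.\end{aligned}$$

This proves the lemma. ∎

### Proof of Lemma 5

Given the test batches, SignTest has at most $|\mathcal W|^{T\kappa}$ possible outputs, and this set is independent of $\mathcal D$. Hoeffding's inequality, with a union bound over these outputs and over $\mathcal W$, gives the first bound for $w\in\mathcal W$ with probability $1-\delta/4$.

For fixed $w\in\mathcal W$, the vector $\mu_{\mathcal D}\cdot w$ is an average of $n_1$ independent vectors of Euclidean norm at most $B$. So $\|(\mu_{\mathcal D}-\mu)\cdot w\|_2$ has mean at most $B/\sqrt{n_1}$ and bounded differences $2B/n_1$. McDiarmid's inequality and a union bound give the second bound on $\mathcal W$ with probability $1-\delta/4$.

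Both left-hand sides are convex in $w$, so the bounds extend to $\operatorname{conv}\mathcal W$. ∎

### Proof of Proposition 1

Use all the data as $\mathcal D$. At the stated sample size, the proof of Lemma 5 applies with $\mathcal X$ in place of the outputs of SignTest. Keep each $w\in\mathcal W$ with $\max_{x\in\mathcal X}\hat R(x,w)\le\xi$ and $g(\mu_{\mathcal D}\cdot w)\le\tau+\xi$. This takes one optimization call per member. Then $w^*$ is kept, and by completeness every kept $w$ has $\|\rho_w\|_1\le2\xi$. Return the policy of the kept member that minimizes $f(\mu_{\mathcal D}\cdot w)$. Decomposition (3) and its analogue for $g$ show that this policy is $\varepsilon$-optimal. ∎
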